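# Sampling without rich data, oblique projections and Muckenhoupt weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which weights the regularized sampling scheme of Smale and Zhou converges when the data are not rich. We answer this for reconstruction in the Paley–Wiener space $PW_\sigma$, $0<\sigma<\pi$, from samples at the integers, with a bounded positive weight $\omega$ whose consecutive values are comparable. The scheme converges for every signal if and only if $\omega_n=(-1)^nB(n)/A(n)$, where $A$ and $B$ generate real complete interpolating sequences for $PW_\sigma$ and $PW_{\pi-\sigma}$. Muckenhoupt's condition $\mathcal A_2$ is necessary, and it is sufficient if $\omega_{n+1}/\omega_n\to1$. The scheme converges for all weights equivalent to $\omega$ if and only if every power of $\omega$ belongs to $\mathcal A_2$.

**Keywords:** sampling, oblique projection, compatibility, Muckenhoupt weights, complete interpolating sequences.

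**AMS classification:** Primary 94A20, 47A30. Secondary 42A50, 30D15, 46E22.

## 1 Introduction

In [2], J. Antezana and G. Corach used oblique projections to estimate the error of the weighted regularized sampling scheme of S. Smale and D. X. Zhou [17]. Their estimate assumes *rich data*: the weighted samples must dominate the norm of the reconstruction space. They observe that richness becomes a condition on the weights when these are not bounded below [2, Remark 3.7]. However, the relevant oblique projection may exist even when the data are not rich. This suggests the question studied here: *for which weights does the scheme still converge?*

We consider Shannon's setting. Let $\mathcal H=PW_\pi$ and $\mathcal W=PW_\sigma$, with $0<\sigma<\pi$. A *weight* is a bounded sequence $\omega=\{\omega_n\}_{n\in\mathbb Z}$ of positive numbers. For $f\in\mathcal H$ and $\alpha>0$ put
$$f_\alpha=\arg\min_{g\in\mathcal W}\Big(\sum_n\omega_n|g(n)-f(n)|^2+\alpha\|g\|^2\Big).\tag{1}$$
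Then $f_\alpha$ converges as $\alpha\to0$ for every $f$ exactly when the diagonal operator $D_\omega$ is compatible with $\mathcal W$. In that case an error estimate like that of [2] holds (Proposition 3.1), and we call $\omega$ *compatible*.

We say that $\omega$ is *regular* if $\omega_{n+1}/\omega_n$ is bounded above and away from zero. A regular weight provides rich data only if $\inf\omega_n>0$. For regular weights we prove the following.

- The weight $\omega$ is compatible if and only if
$$\omega_n=(-1)^n\frac{B(n)}{A(n)},$$
where $A$ and $B$ are generating functions of real complete interpolating sequences for $PW_\sigma$ and $PW_{\pi-\sigma}$ (Theorem 4.2).
- Every compatible weight belongs to $\mathcal A_2$. The converse holds if $\omega_{n+1}/\omega_n\to1$ as $|n|\to\infty$ (Theorems 4.2 and 4.5).
- All weights equivalent to $\omega$ are compatible if and only if $\omega^p\in\mathcal A_2$ for every $p\ge1$ (Theorem 4.6).

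For example, $(1+|n|)^{-\beta}$, $\beta>0$, is compatible exactly when $\beta<1$. Yet, however small $\beta$ is, multiplying it by a suitable sequence bounded above and away from zero makes the scheme diverge.

The abstract theory of compatibility is due to Corach, Maestripieri and Stojanoff [6]. Compatibility of a subspace with the whole diagonal algebra was related to Riesz frames in [3]. The closest analytic results we know are those of Alexis, Aptekarev and Denisov [1] and of Bessonov [4]. The former give bounds in $L^p(w)$, for $w\in\mathcal A_2$ and $p$ near $2$, for orthogonal polynomials and their projections. The latter attaches Muckenhoupt Hamiltonians to even sampling measures, which correspond to rich data. Here the projection must be bounded in the *unweighted* norm, and we obtain necessary and sufficient conditions for this. Borrowed techniques are credited where they are used.

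## 2 Preliminaries

We write $\lesssim$ and $\asymp$ for inequalities with constants independent of the running variables, and call two sequences *equivalent* if $w\asymp w'$. A sequence also denotes the corresponding multiplication operator. It is extended to $\mathbb R$ by $w(x)=w_n$ on $[n-\frac12,n+\frac12)$.

### Compatibility

Let $D$ be a bounded, positive, injective operator on a Hilbert space $\mathcal H$, and let $\mathcal W\neq\{0\}$ be a closed subspace. Put $\mathcal N=D^{-1}(\mathcal W^\perp)$. Positivity gives $\mathcal W\cap\mathcal N=\{0\}$. The pair $(D,\mathcal W)$ is *compatible* if some bounded projection $Q$ onto $\mathcal W$ satisfies $DQ=Q^*D$. This is equivalent to $\mathcal H=\mathcal W+\mathcal N$, and then $Q=P_{D,\mathcal W}$ is the projection along $\mathcal N$ [6].

### Muckenhoupt weights

A positive sequence $w$ belongs to $\mathcal A_2$ if
$$[w]=\sup_I|I|^{-2}\sum_{n\in I}w_n\sum_{n\in I}w_n^{-1}<\infty,$$
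where $I$ runs over the finite intervals of $\mathbb Z$. For $w,w'\in\mathcal A_2$ the definition gives
$$w_k\le[w](1+|n-k|)^2w_n,\qquad[\sqrt{ww'}\,]^2\le[w][w'],\qquad\sum_nw_n=\infty.\tag{2}$$
The discrete Hilbert transform and the maximal operator are bounded on $\ell^2(w)$, with bounds depending only on $[w]$ (see [11]). In particular, $\sum_kw_k(1+|k-n|)^{-2}\lesssim w_n$.

**Lemma 2.1.** *Let $r^2\in\mathcal A_2$ and let $\Lambda\subset\mathbb R$ be separated. Consider a matrix indexed by $\mathbb Z\times\Lambda$ whose entries are bounded for $|n-\lambda|<1$ and equal $x_ny_\lambda/(n-\lambda)$ otherwise, where $|x_n|\lesssim r_n$ and $|y_\lambda|\lesssim1/r(\lambda)$. Then it defines a bounded operator from $\ell^2(\Lambda)$ to $\ell^2(\mathbb Z)$.*

*Proof.* Splitting $\Lambda$ into finitely many parts, we may assume that different $\lambda$ have different nearest integers $m$. Replacing $\lambda$ by $m$ gives the Hilbert transform on $\ell^2(r^2)$, up to bounded diagonal factors. The error is $O(r_nr_m^{-1}(1+|n-m|)^{-2})$, which is controlled by the maximal operator. ■

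**Lemma 2.2.**

1. *If $w\in\mathcal A_2$, there is a function $h$, holomorphic in $\operatorname{Im}z>-1$, with $\sup|\operatorname{Im}h|<\pi/2$ and $w_n\asymp e^{\operatorname{Re}h(n)}$.*
2. *If $h$ is holomorphic there and $|\operatorname{Im}h|\le\pi/4$, then $[\{e^{\operatorname{Re}h(n)}\}]\le C_0$, an absolute constant.*

*Proof.* 1. The step function $w$ satisfies the $\mathcal A_2$ condition on $\mathbb R$. By the Helson–Szegő and Hunt–Muckenhoupt–Wheeden theorems [10], [11], we have $\log w=b+\operatorname{Re}h_0$ on $\mathbb R$. Here $b$ is bounded, and $h_0$ is holomorphic in the upper half-plane with $\sup|\operatorname{Im}h_0|<\pi/2$. By (2), the Poisson integral of $\log w$ at $n+i$ is $\log w_n+O(1)$. Take $h(z)=h_0(z+i)$.

2. The functions $|e^{\pm h}|$ are comparable to the positive harmonic functions $\operatorname{Re}e^{\pm h}$. Let $c$ be the centre of $I$. By Harnack's inequality and the Poisson formula, their averages over $I$ are $\lesssim|e^{\pm h(c+i|I|)}|$. Multiply the two bounds. ■

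### Entire functions

Let $\mathcal E_a$ be the space of entire functions $F$ of exponential type at most $a$ with $F(x)/(x+i)\in L^2(\mathbb R)$. The Paley–Wiener space is $PW_a=\mathcal E_a\cap L^2(\mathbb R)$. If $F\in\mathcal E_a$ and $F(\lambda)=0$, then $F/(z-\lambda)\in PW_a$. For $a<\pi$ there is a Schwartz function $\psi$ such that, on $\mathbb R$,
$$F=\psi*F=\sum_kF(k)\psi(\cdot-k),\qquad F\in\mathcal E_a.\tag{3}$$

Let $F$ be entire of type at most $\pi$. Poisson summation gives
$$\sum_n(-1)^nF(n)=0\qquad\text{if }F\in L^1(\mathbb R).\tag{4}$$
If only $F(x)/(1+x^2)\in L^1(\mathbb R)$, then for $z,\zeta\notin\mathbb Z$
$$\frac{\pi F(z)}{\sin\pi z}-\frac{\pi F(\zeta)}{\sin\pi\zeta}=(\zeta-z)\sum_n\frac{(-1)^nF(n)}{(z-n)(\zeta-n)}.\tag{5}$$
Indeed, (5) is elementary for $\sin\pi x$ and $\cos\pi x$. For $z-\zeta\notin\mathbb Z$, subtract a combination of these so that $F(z)=F(\zeta)=0$, and apply (4) to $F(x)/((x-z)(x-\zeta))$. The remaining case follows by continuity. Both series converge absolutely by the Plancherel–Pólya inequality.

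A set $\Lambda\subset\mathbb R$ is a *complete interpolating sequence* for $PW_a$ if $f\mapsto f|_\Lambda$ is a bijection of $PW_a$ onto $\ell^2(\Lambda)$. A *generating function* of $\Lambda$ is a function $F\in\mathcal E_a$, real on $\mathbb R$, whose zeros are simple and form $\Lambda$. It exists and is unique up to a constant factor. We use the necessity part of Pavlov's theorem [16], in the form of [14]: *$\Lambda$ is separated, it has bounded gaps, and $(F(x)/\operatorname{dist}(x,\Lambda))^2$ satisfies the $\mathcal A_2$ condition on $\mathbb R$.*

**Definition 2.3.** Let $a<\pi$. A function $F\in\mathcal E_a$ is of *Muckenhoupt type* if, for some $L$, its *profile* $\rho_n=\max_{|j-n|\le L}|F(j)|$ is positive and $\rho^2\in\mathcal A_2$.

Increasing $L$ replaces $\rho$ by an equivalent sequence. By (2) and (3), such a function satisfies
$$|F(x)|+|F'(x)|+|F''(x)|\lesssim\rho(x),\qquad x\in\mathbb R.\tag{6}$$

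**Lemma 2.4.** *For $a<\pi$, the generating function $F$ of a real complete interpolating sequence $\Lambda$ for $PW_a$ is of Muckenhoupt type.*

*Proof.* Let $r_n^2$ be the integral of $(F/\operatorname{dist}(\cdot,\Lambda))^2$ over $I_n=[n-\frac12,n+\frac12]$. Pavlov's theorem and the Cauchy–Schwarz inequality give $r^2\in\mathcal A_2$. The distance to $\Lambda$ is bounded, and it is bounded below on a subset of $I_n$ of measure $\frac12$. Such a subset carries a fixed proportion of the mass of an $\mathcal A_2$ weight on $I_n$. Hence $\|F\|_{L^2(I_n)}\asymp r_n$.

By (2), $r_k\lesssim(1+|n-k|)r_n$. The first equality in (3) therefore gives $|F(n)|\lesssim r_n$, and the second gives
$$r_n\lesssim\sum_k\frac{|F(k)|}{(1+|n-k|)^3}\lesssim\max_{|k-n|\le L}|F(k)|+\frac{r_n}{L},$$
with constants independent of $L$. For large $L$, the profile is thus equivalent to $r$. ■

## 3 Sampling in abstract Hilbert spaces without rich data

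Let $D$, $\mathcal W$ and $\mathcal N$ be as in Section 2. Let $P$ be the orthogonal projection onto $\mathcal W$, and put $T=PD|_{\mathcal W}$. The minimizer of $\|D^{1/2}(g-f)\|^2+\alpha\|g\|^2$ over $g\in\mathcal W$ is
$$f_\alpha=(T+\alpha)^{-1}PDf.$$
The data are rich when $T$ is invertible. The next statement adapts the usual dichotomy for Tikhonov regularization [8] to this situation.

**Proposition 3.1.** *If $(D,\mathcal W)$ is not compatible, then $\|f_\alpha\|\to\infty$ as $\alpha\to0$ for all $f$ outside a set of first category. If it is compatible and $Q=P_{D,\mathcal W}$, then $f_\alpha\to Qf$ for every $f$. In this case, for any perturbed data $\hat f\in\mathcal H$,*
$$\|\hat f_\alpha-f\|\le\|Q\|\big(\operatorname{dist}(f,\mathcal W)+\|\hat f-f\|\big)+\varepsilon_\alpha(f),\tag{7}$$
*where $\varepsilon_\alpha(f)\to0$. If $Pf\in R(D^{1/2})$, then $\varepsilon_\alpha(f)\le\frac12\sqrt\alpha\,\|D^{-1/2}Pf\|$.*

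*Proof.* The norm $\|f_\alpha\|$ increases as $\alpha$ decreases. If it stays bounded, a weak limit point $s\in\mathcal W$ satisfies $Ts=PDf$, so $f\in\mathcal W+\mathcal N$. This space is an operator range, so it is of first category unless it equals $\mathcal H$.

In the compatible case $f_\alpha=T(T+\alpha)^{-1}Qf$. Since $T$ is injective, $f_\alpha\to Qf$, and also $\|f_\alpha\|\le\|Qf\|$. Write $f=s+r$ with $s=Pf$. Then
$$\|r_\alpha-r\|^2=\|r_\alpha\|^2+\|r\|^2\le\|Qr\|^2+\|r\|^2=\|(1-Q)r\|^2\le\|Q\|^2\|r\|^2.$$
By linearity, (7) holds with $\varepsilon_\alpha(f)=\|\alpha(T+\alpha)^{-1}s\|$. Finally, for $g\in\mathcal W$,
$$|\langle s,\alpha(T+\alpha)^{-1}g\rangle|\le\|D^{-1/2}s\|\,\|\alpha T^{1/2}(T+\alpha)^{-1}g\|\le\tfrac12\sqrt\alpha\,\|D^{-1/2}s\|\,\|g\|.\qquad■$$

## 4 Sampling in Paley–Wiener spaces

From now on $\mathcal H=PW_\pi$ is identified with $\ell^2=\ell^2(\mathbb Z)$ through its samples, $\mathcal W=PW_\sigma$ and $D=D_\omega$. Put $\tau=\pi-\sigma$ and $\gamma=\sigma/\pi$. Then
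$$\mathcal W^\perp=\big\{\{(-1)^ng(n)\}:g\in PW_\tau\big\},\qquad P(n,m)=\frac{\sin\sigma(n-m)}{\pi(n-m)},\qquad P(n,n)=\gamma.$$
The operator $P$ is a combination of the identity and two modulated Hilbert transforms. Its norm on $\ell^2(w)$ is therefore bounded in terms of $[w]$. We write $\langle f,g\rangle_\omega=\sum\omega_nf(n)\overline{g(n)}$, and $\mathcal N_\omega$ for $\mathcal N$.

If $\omega$ is regular and $\omega_{n_j}\to0$, then $\|P\delta_{n_j}\|_\omega\to0$ by dominated convergence, while $\|P\delta_{n_j}\|^2=\gamma$. So a regular weight provides rich data only when it is equivalent to $1$.

**Definition 4.1.** An *$\omega$-pair* is a pair $(A,B)\in\mathcal E_\sigma\times\mathcal E_\tau$ such that $\omega_nA(n)=(-1)^nB(n)$ for all $n$. It is *real* if $A$ and $B$ are real on $\mathbb R$.

For instance, $(\cos\sigma z,\cos\tau z)$ is a pair for $\omega=1$.

**Theorem 4.2.** *For a regular weight $\omega$ the following are equivalent.*

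1. *The weight $\omega$ is compatible.*
2. *There is a real $\omega$-pair whose two components are of Muckenhoupt type.*
3. *There are real complete interpolating sequences for $PW_\sigma$ and $PW_\tau$, disjoint from $\mathbb Z$, with generating functions $A$ and $B$ such that $\omega_n=(-1)^nB(n)/A(n)$.*

*In this case $\omega\in\mathcal A_2$, and both components of every nonzero real $\omega$-pair are of Muckenhoupt type.*

The proof rests on two propositions. The first uses a Christoffel–Darboux formula for $Q$.

**Proposition 4.3.** *Let $\omega$ be regular and compatible. Then the real $\omega$-pairs form a two-dimensional space, and some of them have no zeros on $\mathbb Z$. Both components of every nonzero real $\omega$-pair are of Muckenhoupt type.*

*Proof.* Suppose that a pair satisfies $A(i)=B(i)=0$. Then $A/(z-i)\in\mathcal W\cap\mathcal N_\omega=\{0\}$, so the pair is zero. Hence the pairs form a complex space of dimension at most two. Consequently the space $V$ of sequences $\{A(n)\}$ coming from real pairs has real dimension at most two.

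The matrix of $Q$ is real, because $\mathcal W$ and $\mathcal N_\omega$ are invariant under conjugation. Put
$$X(n,m)=(n-m)Q(n,m),\qquad\Gamma(n,m)=X(n,m)/\omega_m.$$
Since $D_\omega Q=Q^*D_\omega$, the matrix $\Gamma$ is antisymmetric. For fixed $m$, let $k=Q\delta_m\in PW_\sigma$. We have $\omega(\delta_m-k)=\{(-1)^ng(n)\}$ for some $g\in PW_\tau$. Then $((z-m)k,-(z-m)g)$ is a real pair, so the columns of $\Gamma$ belong to $V$.

Comparing diagonal entries in $PQ=Q$ and $QP=P$ gives
$$\gamma(1-\gamma)=\sum_{j\ne n}P(n,j)\big(\gamma Q(j,n)+(1-\gamma)Q(n,j)\big).$$
The terms with $|j-n|>L$ contribute $O(\|Q\|L^{-1/2})$. Fix $L$ so that this is at most half of the left side. Then for each $n$ there is $n'$, with $0<|n'-n|\le L$, such that $|Q(n,n')|+|Q(n',n)|\gtrsim1$. By regularity,
$$|\Gamma(n,n')|\gtrsim1/\omega_n.\tag{8}$$

A nonzero antisymmetric matrix has rank at least two, so $\dim V=2$. Let $(A,B)$ be any nonzero real pair and $a_n=A(n)$. An antisymmetric matrix with columns in $V$ is unique up to a factor. Hence there is $c\in V$ with
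$$\Gamma(n,m)=a_nc_m-c_na_m.\tag{9}$$
By (8), $(a_n,c_n)\neq(0,0)$ for every $n$. So the elements of $V$ that vanish at some integer fill only countably many lines. Also, $\rho_n=\max_{|j-n|\le L}|a_j|$ is positive.

Let $J$ be a finite interval with centre $x_0$. The restriction of $X$ to $J\times J$ is the commutator of multiplication by $n-x_0$ with the restriction of $Q$. Its norm is at most $|J|\,\|Q\|$, and by (9) its rank is at most two. Therefore
$$\sum_{n,m\in J}X(n,m)^2\le2\|Q\|^2|J|^2.\tag{10}$$

By (9), $a_m\Gamma(n,n')=a_n\Gamma(m,n')+a_{n'}\Gamma(n,m)$. Together with (8) and regularity, this yields
$$\frac{|a_m|}{\rho_n}\lesssim|X(m,n)|+|X(m,n')|,\qquad\frac{\omega_m|a_m|}{\omega_n\rho_n}\lesssim|X(n,m)|+|X(n',m)|.$$
Given an interval $I$, let $J$ be its $L$-neighbourhood. Square these inequalities, sum over $n\in I$ and $m\in J$, and use (10). Since $n\mapsto n'$ is at most $(2L+1)$-to-one, we obtain
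$$\sum_I\rho^2\sum_I\rho^{-2}\lesssim|I|^2,\qquad\sum_I(\omega\rho)^2\sum_I(\omega\rho)^{-2}\lesssim|I|^2.$$
The profile of $A$ is $\rho$, and the profile of $B$ is equivalent to $\omega\rho$. ■

The second proposition constructs an $\omega$-orthogonal basis from the zeros of $A$. This is the mechanism of Gauss quadrature and of [5, Theorem 22]. The point is to control that basis in the unweighted norm.

**Proposition 4.4.** *Let $\omega$ be regular, and let $(A,B)$ be a real $\omega$-pair whose components are of Muckenhoupt type. Then $\omega\in\mathcal A_2$, and $A$ and $B$ generate real complete interpolating sequences for $PW_\sigma$ and $PW_\tau$. Moreover, $\omega$ is compatible and*
$$Qf=\sum_{A(\lambda)=0}\frac{\langle f,e_\lambda\rangle_\omega}{\|e_\lambda\|_\omega^2}\,e_\lambda,\qquad e_\lambda(z)=\frac{A(z)}{A'(\lambda)(z-\lambda)}.\tag{11}$$

*Proof.* Let $\rho$ be a profile of $A$, so that a profile of $B$ is equivalent to $\omega\rho$. Since $\omega$ is the geometric mean of $(\omega\rho)^2$ and $\rho^{-2}$, (2) gives $\omega\in\mathcal A_2$. Let $\Lambda$ be the zero set of $A$, and put $u_\lambda=A/(z-\lambda)\in PW_\sigma$.

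*Step 1: orthogonality.* Let $\lambda\in\Lambda$, and let $f\in PW_\sigma$ vanish at $\lambda$. The entire function $F=fB/(z-\lambda)$ is integrable on $\mathbb R$ and has type at most $\pi$. By (4),
$$\sum_n\omega_nf(n)u_\lambda(n)=\sum_n(-1)^nF(n)=0.$$
If $\lambda$ is an integer, the terms with $n=\lambda$ vanish on both sides. If $\lambda$ were nonreal or multiple, we could take $f=u_{\bar\lambda}$ and get $\|u_\lambda\|_\omega=0$. So the zeros are real and simple. Applying the identity to $f-f(\lambda)e_\lambda$ gives
$$\langle f,e_\lambda\rangle_\omega=f(\lambda)\|e_\lambda\|^2_\omega,\qquad f\in PW_\sigma.\tag{12}$$
These sums converge because $e_\lambda$ and $\omega e_\lambda$ belong to $\ell^2$.

*Step 2: estimates.* Take $f(z)=\sin\sigma(z-\lambda)/(\sigma(z-\lambda))$ in (12). Since $\omega\in\mathcal A_2$, the Cauchy–Schwarz inequality gives $\|e_\lambda\|_\omega^2\le\|f\|^2_\omega\lesssim\omega(\lambda)$.

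On the other hand, $|A(j)|\gtrsim\rho(\lambda)$ at some integer $j$ within bounded distance of $\lambda$. Hence
$$A'(\lambda)^2\|e_\lambda\|^2_\omega=\|u_\lambda\|_\omega^2\gtrsim\omega(\lambda)\rho(\lambda)^2.$$
Combining these bounds with (6), we get
$$|A'(\lambda)|\asymp\rho(\lambda),\qquad\|e_\lambda\|^2_\omega\asymp\omega(\lambda).$$
The bound for $A''$ in (6) and Taylor's formula now show that $\Lambda$ is separated.

Put $d_\lambda=\omega e_\lambda/\|e_\lambda\|_\omega^2$. Lemma 2.1 applies to $e_\lambda(n)$ with $r=\rho$, and to $d_\lambda(n)$ with $r=\omega\rho$. So $\{e_\lambda\}$ and $\{d_\lambda\}$ are Bessel sequences in $\ell^2$.

*Step 3: uniqueness.* Let $f\in PW_\sigma$ vanish on $\Lambda$, so that $G=f/A$ is entire. Put $M(z)=\pi A(z)B(z)/\sin\pi z$ and $y=\operatorname{Im}z\ne0$. Formula (5), with $F=AB$ and $\zeta=\bar z$, gives
$$|M(z)|\ge|y|\sum_n\frac{\omega_nA(n)^2}{|z-n|^2}\gtrsim\frac{|y|}{(1+|z|)^2}.$$
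The same formula, with $F(x)=(x-\zeta)f(x)B(x)$, gives
$$|G(z)M(z)|=\Big|\sum_n\frac{(-1)^nf(n)B(n)}{z-n}\Big|\lesssim\frac{1+|z|}{|y|}.$$
Thus $|G(z)|\lesssim(1+|z|)^3y^{-2}$. Averaging the subharmonic function $|G|^{1/4}$ over discs of radius one, we find $|G(z)|\lesssim(1+|z|)^3$. So $G$ is a polynomial. If $G\ne0$, then $\{A(n)\}\in\ell^2$ and $\sum\rho_n^2<\infty$, contrary to (2). Hence $f=0$.

*Step 4: conclusion.* For $c\in\ell^2(\Lambda)$, the function $\sum c_\lambda e_\lambda\in PW_\sigma$ takes the value $c_\lambda$ at $\lambda$. Restrictions to the separated set $\Lambda$ are square summable, by the Plancherel–Pólya inequality. With Step 3, this shows that $\Lambda$ is a complete interpolating sequence and that the $e_\lambda$ span a dense subspace of $\mathcal W$.

Up to this point the boundedness of $\omega$ has not been used. The same argument therefore applies with $(A,B,\sigma,\omega)$ replaced by $(B,A,\tau,1/\omega)$, which proves the assertion on $B$.

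Finally, for $f\in\ell^2$ the series $s=\sum\langle f,d_\lambda\rangle e_\lambda$ converges in $\mathcal W$. By (12), $\langle f-s,e_\lambda\rangle_\omega=0$ for all $\lambda$. So $f-s\in\mathcal N_\omega$, which proves compatibility and (11). ■

*Proof of Theorem 4.2.* If 1 holds, Proposition 4.3 provides a real pair without zeros on $\mathbb Z$ whose components are of Muckenhoupt type. Proposition 4.4 then gives 3. Lemma 2.4 gives $3\Rightarrow2$, and Proposition 4.4 gives $2\Rightarrow1$. The last assertions are contained in the two propositions. ■

### 4.1 Slowly varying weights

For weights that do not oscillate from one sample to the next, the criterion can be read directly from $\omega$.

**Theorem 4.5.** *Let $\omega$ be a weight with $\omega_{n+1}/\omega_n\to1$ as $|n|\to\infty$. Then $\omega$ is compatible if and only if $\omega\in\mathcal A_2$.*

*Proof.* Such a weight is regular, so necessity follows from Theorem 4.2. Assume that $\omega\in\mathcal A_2$.

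*Step 1: smoothing.* Let $\Phi$ be holomorphic in the upper half-plane, with real part the Poisson integral of $\frac12\log\omega$. Since $\log\omega\in BMO$, we have $|\Phi'(z)|\lesssim1/\operatorname{Im}z$ [9, Chapter VI]. For $R\ge1$ put
$$H(z)=e^{\Phi(z+iR)},\qquad\omega'_n=|H(n)|^2.$$
Integrating the bound for $\Phi'$, we find $K\ge1$, independent of $R$, such that for $x\in\mathbb R$ and $\operatorname{Im}z\ge0$
$$\big|(H(z)/H(x))^{\pm1}-1\big|\le(1+|z-x|/R)^K-1\le R^{-1}(1+|z-x|)^K.\tag{13}$$

The sequence $\omega'$ is a geometric mean of translates of $\omega$. Hence it is bounded, and $[\omega']\le[\omega]$ by Hölder's inequality. For fixed $R$ we also have $\omega'_n/\omega_n\to1$. This follows by dominated convergence: $\log\omega(n-t)-\log\omega_n$ tends to $0$ for each $t$, and it is $O(\log(2+|t|))$ by (2).

*Step 2: $\omega'$ is compatible for large $R$.* Constants in this step do not depend on $R$. We use the convention that $e^{i\xi x}$ has spectrum $\{\xi\}$, and take spectra of sequences modulo $2\pi$.

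By (13), $H^{\pm1}$ have polynomial growth in the closed upper half-plane, so their spectra lie in $[0,\infty)$. Let $\epsilon=\frac12\min(\sigma,\tau)$. Fix a Schwartz function $\chi$ with integral $1$ and spectrum in $[-\epsilon,\epsilon]$. The functions $H_\pm=\chi*H^{\pm1}$ have spectra in $[0,\epsilon]$, and (13) gives
$$H_\pm=H^{\pm1}(1+O(1/R))\quad\text{on }\mathbb R.\tag{14}$$

Let $f\in\ell^2$ have spectrum in $[0,\pi]$, and define
$$g=\overline{H_+}f,\qquad s=\overline{H_-}\,Pg,\qquad v=\frac{H_+(1-P)g}{\omega'}.$$
Since $P$ is bounded on $\ell^2(1/\omega')$, uniformly in $R$,
$$\|Pg/H\|+\|(1-P)g/H\|\lesssim\|g/H\|\lesssim\|f\|.$$
By (14), both $\overline{H_-}$ and $H_+/\omega'$ have the form $\overline H^{\,-1}(1+O(1/R))$, and $g/\overline H=f(1+O(1/R))$. Hence
$$\|s\|+\|v\|\lesssim\|f\|,\qquad\|f-s-v\|\lesssim\|f\|/R.$$

The sequence $g\in\ell^2$ has spectrum in $[-\epsilon,\pi]$. So $s$ has spectrum in $[-2\epsilon,\sigma]$, and $\omega'v$ has spectrum in $[\sigma,\pi+\epsilon]$. Thus $s\in\mathcal W$ and $v\in\mathcal N_{\omega'}$.

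Conjugation gives the same conclusion when $f$ has spectrum in $[-\pi,0]$. Splitting the spectrum then gives it for every $f\in\ell^2$. Fix $R$ so large that the error is at most $\|f\|/2$. Iterating, we obtain $\ell^2=\mathcal W+\mathcal N_{\omega'}$.

*Step 3: return to $\omega$.* Let $Q'$ be the projection onto $\mathcal W$ along $\mathcal N_{\omega'}$, and put $b=\omega'/\omega$. Then $\mathcal N_\omega=b\,\mathcal N_{\omega'}$. The operator $Q'+b(1-Q')$ is injective, because $\mathcal W\cap\mathcal N_\omega=\{0\}$. It is a compact perturbation of the identity, because $b_n\to1$. Hence it is onto, and $\ell^2=\mathcal W+\mathcal N_\omega$. ■

### 4.2 Equivalent weights

Richness of the data is preserved when $\omega$ is replaced by an equivalent weight. The next theorem determines when compatibility is.

**Theorem 4.6.** *For a regular weight $\omega$ the following are equivalent.*

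1. *Every weight equivalent to $\omega$ is compatible.*
2. *$\omega^p\in\mathcal A_2$ for every $p\ge1$.*

Condition 2 also describes the pointwise multipliers of $\mathcal A_2$; see [12].

For the proof we need pairs of prescribed size. We build them by distributing zeros, as in [15]. The selection rule is a simple second-order sigma-delta scheme (compare [7]).

**Lemma 4.7.** *Let $\omega$ be a weight with $\omega^p\in\mathcal A_2$ for some $p\ge1$. Then there are a weight $\omega'\asymp\omega$ and a real $\omega'$-pair $(A,B)$ with*
$$|A(n)|\asymp\omega_n^{(p-1)/2},\qquad|B(n)|\asymp\omega_n^{(p+1)/2}.$$

*Proof.* Take $h$ from Lemma 2.2, with $\omega_n^p\asymp e^{\operatorname{Re}h(n)}$. Since $\operatorname{Im}h$ is bounded, $|h'(z)|\lesssim(1+\operatorname{Im}z)^{-1}$ for $\operatorname{Im}z\geq0$. So $h(z)=O(\log(2+|z|))$ there. The function $\phi=\operatorname{Im}h/\pi$ is Lipschitz on $\mathbb R$, and $|\phi|\le\frac12-\delta$ for some $\delta>0$. Put $t=(p-1)/(2p)$. Call a function *negligible* if it is bounded and has a bounded primitive.

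*Step 1: the zeros.* Let
$$\nu_k=k+\tfrac12+\int_k^{k+1}\phi\ \in[k+\delta,k+1-\delta],\qquad k\in\mathbb Z.$$
Let $N$ be the counting function of these points, normalized by $N(k)=k$. The function $N(x)-x+\phi(x)$ has integral zero over every $[k,k+1]$, so it is negligible.

Fix a large integer $L$. In each block $[jL,(j+1)L]$ select $\lfloor\gamma(j+1)L\rfloor-\lfloor\gamma jL\rfloor$ of the points $\nu_k$, taking either the first ones or the last ones. Let $N_1$ be the counting function of the selected set $\Lambda$, with $N_1(0)=0$. The function
$$\eta(x)=N_1(x)-\gamma x+t\phi(x)$$
is bounded. Its integral over a block is
$$\pm\tfrac12\gamma(1-\gamma)L^2+O(L),$$
with the plus sign for the first choice and the minus sign for the second. For large $L$ we can therefore prescribe the sign of this integral in every block. Moving outwards from the origin in each direction, choose it opposite to the sign of the integral accumulated so far. Then $\eta$ is negligible.

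It follows that $N_2=N-N_1$, which counts the remaining points, differs from $(1-\gamma)x-(1-t)\phi(x)$ by a negligible function.

*Step 2: the functions.* For $\operatorname{Im}z>0$ define
$$C(z)=\int_{\mathbb R}\frac{\eta(s)}{z-s}\,ds,\qquad A(z)=\exp\big(-i\sigma z+th(z)+C(z)\big).$$
Write $z=x+iy$. Integration by parts shows that the integral converges, and that the part over $|s-x|>1$ is $O(1)$. On $|s-x|\le1$, the function $\eta$ is the sum of a bounded Lipschitz function and boundedly many unit steps. The Lipschitz part contributes $O(1)$. For $y\le1$, a step at $\lambda$ contributes $\log|z-\lambda|+O(1)$ to $\operatorname{Re}C$. For $y>1$ the whole integral is $O(1)$. Since $\Lambda$ is separated, we conclude that
$$|A(z)|\asymp e^{\sigma y+t\operatorname{Re}h(z)}\min(1,\operatorname{dist}(z,\Lambda)).\tag{15}$$

The function $A$ extends continuously to $\mathbb R\setminus\Lambda$, where its argument is
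$$-\sigma x+t\pi\phi(x)-\pi\eta(x)=-\pi N_1(x).$$
By reflection and (15), $A$ extends to an entire function of type $\sigma$. It is real on $\mathbb R$, with sign $(-1)^{N_1}$. It is bounded on $\mathbb R$, because $t\ge0$ and $\omega$ is bounded. Since $\operatorname{dist}(\mathbb Z,\Lambda)\ge\delta$, we have $|A(n)|\asymp\omega_n^{pt}=\omega_n^{(p-1)/2}$.

The same construction with $N_2$, $\tau$ and $1-t$ gives $B\in\mathcal E_\tau$, with sign $(-1)^{N_2}$ and $|B(n)|\asymp\omega_n^{(p+1)/2}$. The sign of $A(n)B(n)$ is $(-1)^{N(n)}=(-1)^n$. So $\omega'_n=(-1)^nB(n)/A(n)$ is positive and equivalent to $\omega_n$. ■

*Proof of Theorem 4.6.*

$1\Rightarrow2$. By Theorem 4.2, $\omega\in\mathcal A_2$. Suppose that $\omega^p\in\mathcal A_2$, and take $\omega'$ and $(A,B)$ from Lemma 4.7. The weight $\omega'$ is regular and compatible, so $B$ is of Muckenhoupt type by Theorem 4.2. This means that $\omega^{p+1}\in\mathcal A_2$. Induction gives all integer exponents, and Jensen's inequality gives the others.

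$2\Rightarrow1$. Condition 2 passes to equivalent weights, so it suffices to show that $\omega$ is compatible. We use the device of Kerzman and Stein [13], which also appears in [1]. The operator
$$Y=\omega^{1/2}P\omega^{-1/2}-\omega^{-1/2}P\omega^{1/2}$$
is bounded and skew-adjoint on $\ell^2$. Therefore $\|(1+Y)^{-1}\|\le1$.

Fix $p\ge1$. Apply Lemma 2.2 to $\omega^{8p}$, and put $u_n=\operatorname{Re}h(n)/(8p)$. Then $e^u\asymp\omega$, and $[e^{4tu}]\le C_0$ for real $|t|\le p$. By (2),
$$[\omega^{\pm1}e^{2tu}]^2\le C_0[\omega^2],\qquad|t|\le p.$$
So the matrices $Y(\zeta)=e^{\zeta u}Ye^{-\zeta u}$, whose entries are entire in $\zeta$, satisfy $\|Y(\zeta)\|\le C_1$ for $|\zeta|\le p$. The constant $C_1$ does not depend on $p$. Schwarz's lemma gives
$$\|Y(-\tfrac12)-Y\|\le C_1/p.$$

For $p>C_1$ the operator $1+Y(-\frac12)$ is thus invertible. Since $e^u\asymp\omega$, it is similar to
$$\omega^{-1/2}(1+Y)\omega^{1/2}=P+\omega^{-1}(1-P)\omega.$$
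Every $f\in\ell^2$ can therefore be written as $Pg+\omega^{-1}(1-P)\omega g$ with $g\in\ell^2$. The first term belongs to $\mathcal W$ and the second to $\mathcal N_\omega$. ■

**Corollary 4.8.** *Let $0<\sigma<\pi$ and $\beta>0$. None of the weights below provides rich data.*

1. *For $\omega_n=(1+|n|)^{-\beta}$, the reconstructions (1) converge for every $f\in PW_\pi$ if and only if $\beta<1$.*
2. *There is a weight $\omega_n\asymp(1+|n|)^{-\beta}$ for which $\|f_\alpha\|\to\infty$ for all $f$ outside a set of first category.*
3. *For every weight $\omega_n\asymp(\log(2+|n|))^{-\beta}$, the reconstructions converge for every $f$, and (7) holds.*

*Proof.* The sequence $(1+|n|)^{-\beta}$ belongs to $\mathcal A_2$ exactly when $\beta<1$, while all powers of $\log(2+|n|)$ belong to $\mathcal A_2$. Apply Proposition 3.1 and Theorems 4.5 and 4.6. ■

**Concluding remarks.** Among regular weights, the estimates of [2] apply only to those equivalent to $1$. Theorem 4.2 describes all the regular weights for which the scheme converges, and (7) extends the error and noise estimates to them. By Corollary 4.8, the size of the weight alone does not decide the matter. In particular, slow variation cannot be omitted from Theorem 4.5.

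Regularity cannot be omitted from Theorem 4.2 either. If $\sigma\le\pi/2$, every weight equal to $1$ on the even integers provides rich data, and so is compatible, although it need not belong to $\mathcal A_2$. We have not characterized compatibility for weights that are not regular, nor for irregular sampling sets. ▲
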